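# Chasing Its Own Penalty: A Sharp Threshold for Self-weighted Truncation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Self-weighted truncation penalizes each feature by the $L_p$ norm of the subgradients that the learner itself has produced. We ask which model such a learner is trying to reach, and whether that model can be found. For the squared loss with time-normalized weights, the target is a Lasso solution whose penalty weights equal its own gradient norms. A feedback number $\rho$ gives a sharp worst-case threshold for this target. If $\rho<1$, the target is unique, and for $p\le2$ the online algorithm approaches it at a polynomial rate. For every rational $p>1$ and every $\delta>0$, computing it to constant accuracy is PPAD-complete when $\rho\le1+\delta$. This holds even for orthogonal designs, where every ordinary weighted Lasso has a closed form. In the same range there is a three-feature dataset with a unique target on which the selected features almost surely change forever. For $p=2$, the hardness result also covers the fixed point of the iterated penalty loadings used in econometrics.**

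***Keywords*—Online Learning, Dual Averaging, Feature Selection, Lasso, Fixed Points, PPAD**

## I. Introduction

A sparse online learner is usually understood through a batch problem. Regularized Dual Averaging (RDA) [2], for example, approaches a Lasso solution when its examples are drawn independently. That solution is defined by a convex program, and it tells us which features the learner is trying to keep.

A common penalty for all features tends to remove rare ones. Oiwa, Matsushima and Nakagawa [1] addressed this with Self-weighted Truncated Dual Averaging (STDA), which scales each feature's penalty by a norm of its past subgradients. They argued that subgradients are a better basis for this scaling than feature counts, and they proved an $O(\sqrt T)$ regret bound.

This choice makes the penalty depend on the learner's own behavior. The regret bound compares the learner with an objective that the learner helped to write, so it does not identify a target. We therefore ask: **what is the batch problem behind self-weighted truncation, and can it be solved?**

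We show that it is a fixed-point problem, and that it can be as hard as finding a Nash equilibrium. The boundary is simplest for $p=2$. Let $\lambda$ be the regularization parameter, $R$ the largest norm of an input, and $\mu$ the smallest eigenvalue of the input second-moment matrix. If $\lambda R<\sqrt\mu$, the fixed point is unique and the online algorithm approaches it. If $\lambda R/\sqrt\mu$ may exceed $1$ by any fixed amount, the problem is PPAD-complete and the online algorithm can fail to converge with probability one.

The paper is organized as follows.

- Section II fixes notation and recalls STDA.
- Section III derives the fixed-point problem.
- Section IV states the threshold theorems.
- Section V constructs the hard datasets and proves PPAD-completeness.
- Section VI concludes. The Appendix analyzes the online dynamics.

### A. Related Work

Lee and Wright [6] showed that, under nondegeneracy, most RDA iterates have the optimal support. Chao and Cheng [7] studied RDA under prescribed penalty schedules. Neither setting has feedback from the learner to the penalty.

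The closest statistical work is that of Belloni, Chen, Chernozhukov and Hansen [3]. They estimate Lasso penalty weights, called loadings, from residuals and then iterate. With Lasso residuals, one round is exactly our map $\Phi$ at $p=2$. Software often uses post-Lasso residuals instead [4], and we do not treat that variant. The statistical guarantees in [3] do not require the iteration to converge, and we know of no earlier result on the complexity of its fixed point. When all features share one residual scale, the fixed point is the square-root Lasso [5], which is a convex program.

The closest complexity result concerns performative prediction. Perdomo et al. [8] proved that retraining contracts under weak feedback, and Theorem 1(a) adapts their argument. Drusvyatskiy and Xiao [9] analyzed online methods in that regime. Anagnostides et al. [10] proved PPAD-hardness just above the contraction threshold, and Farina and Perdomo [11] avoided it by allowing mixtures of models.

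The reduction in [10] is free to choose the feedback map, and takes a small perturbation of the identity. We borrow that idea, but here the estimator fixes the feedback rule. We must produce the perturbation from a static dataset with orthogonal columns.

Our datasets simulate inhibitory networks $z=[\mathbf 1-Az]_+$. Papadimitriou and Peng [12] proved such equilibria PPAD-hard, and we obtain the constant-accuracy version we need from Pure-Circuit [13]. Oscillation on inhibitory cycles is well known [14]. Our non-convergence proof follows the trap-avoidance method of Pemantle [15] and Raimond and Tarrès [16]. The theorems in [16] need a remainder that is negligible against the noise. Ours is only bounded by the order of the noise, so we give a direct proof.

## II. Self-weighted Truncated Dual Averaging (STDA)

We write $x^{(i)}$ for a coordinate of $x$ and $e_i$ for a unit coordinate vector. Absolute values, powers and inequalities act coordinatewise on vectors. The norm $\|\cdot\|$ is Euclidean. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

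A dataset is a list of $n$ examples $(x,y)\in\mathbb R^d\times\mathbb R$. In Table I, $\mathbb E$ averages over the dataset. We assume $\mu>0$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $L(w)$ | $\frac12\mathbb E(\langle w,x\rangle-y)^2$ |
| $g(w)$ | gradient on one example, $(\langle w,x\rangle-y)x$ |
| $\Sigma$, $\mu$ | $\mathbb E\,xx^\top$ and its smallest eigenvalue |
| $\Vert u\Vert_\Sigma$ | $\langle u,\Sigma u\rangle^{1/2}$ |
| $R$ | largest norm of an input $x$ |

At round $t$ the learner draws an example $(x_t,y_t)$ independently and uniformly, and computes its gradient $g_t$ at $w_t$. Fix $\lambda,\gamma>0$ and a box $W=[-B,B]^d$ with $B>(\mathbb Ey^2/\mu)^{1/2}$. Starting from $w_1=0$, STDA sets

$$w_{t+1}=\operatorname*{argmin}_{w\in W}\ \sum_{\tau\le t}\big(\langle g_\tau,w\rangle+\lambda\langle r_\tau,|w|\rangle\big)+\frac{\gamma\sqrt t}{2}\|w\|^2 .\tag{1}$$

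With $G_t=-\sum_{\tau\le t}g_\tau$, the solution is, coordinatewise,

$$w_{t+1}=\operatorname{sign}(G_t)\min\Big\{B,\ \frac{\big[\,|G_t|-\lambda\sum_{\tau\le t}r_\tau\big]_+}{\gamma\sqrt t}\Big\}.\tag{2}$$

The weights of [1] are

$$r_t=\min\Big\{V,\ \Big(\sum_{\tau\le t}|g_\tau|^p\Big)^{1/p}\Big\},\tag{3}$$

where the cap $V$ is very large ($10^8$ in their experiments).

## III. Self-consistent Truncation

### A. The Collapse Problem

For finite $p$, the weights (3) must be normalized before there is anything to converge to.

**Proposition 1.** *Let $p<\infty$. For any losses and any data stream with $\sup_{t,i}|g_t^{(i)}|<\lambda V$, the weights (3) give $w_t=0$ for all large $t$.*

*Proof.* Fix a coordinate whose gradients are not all zero. If $\sum_t|g_t|^p=\infty$, then $\lambda t^{-1}\sum_{\tau\le t}r_\tau\to\lambda V>\sup_t|G_t|/t$. Otherwise $g_t\to0$, so $G_t/t\to0$, while $r_t$ has a positive limit. In both cases (2) is eventually zero. □

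This does not conflict with the experiments of [1], which tune $\lambda$ for a finite run. From now on we use the normalized weights

$$r_t=\Big(\frac1t\sum_{\tau\le t}|g_\tau|^p\Big)^{1/p}.\tag{4}$$

This amounts to dropping the cap and using $\lambda t^{-1/p}$ at round $t$. For $p=\infty$, (4) is the running maximum, as in [1].

### B. The Batch Problem

For $r\ge0$, let

$$\operatorname{Las}(r)=\operatorname*{argmin}_{w\in\mathbb R^d}\ L(w)+\lambda\langle r,|w|\rangle .\tag{5}$$

The point $u=\operatorname{Las}(r)$ satisfies

$$\langle\nabla L(u),w-u\rangle+\lambda\langle r,|w|-|u|\rangle\ge0\quad\text{for all }w.\tag{6}$$

Taking $w=0$ gives $\|u\|_\Sigma^2\le\mathbb E[y\langle x,u\rangle]$. Hence $\|u\|_\Sigma^2\le\mathbb Ey^2$, and $u$ lies in the interior of $W$.

For $1\le p<\infty$, define

$$\sigma(w)=\big(\mathbb E|g(w)|^p\big)^{1/p}\in\mathbb R^d,\qquad \Phi(w)=\operatorname{Las}(\sigma(w)).\tag{7}$$

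We call $w$ **self-consistent** if $w=\Phi(w)$. Such a model exists by Brouwer's theorem. The next proposition, proved in Appendix A, shows that these models are the only possible limits.

**Proposition 2.** *The following hold almost surely.*

*(a) If $r_t\to r$, then $T^{-1}\sum_{t\le T}\|w_t-\operatorname{Las}(r)\|^2\to0$.*

*(b) If $p<\infty$ and $w_t\to w$, then $w$ is self-consistent.*

For $p=\infty$ the weights are monotone and bounded. By (a), STDA then approaches a weighted Lasso whose weights may depend on the sample path. Part (a) also applies to normalized feature-count weights, which converge by the law of large numbers. The remaining case is that of subgradient weights with finite $p$.

### C. The Feedback Number

Let $\kappa(u)=(\mathbb E|\langle x,u\rangle x|^p)^{1/p}\in\mathbb R^d$, and define

$$K=\max_{\|u\|_\Sigma=1}\|\kappa(u)\|,\qquad \rho=\frac{\lambda K}{\sqrt\mu}.\tag{8}$$

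The number $\rho$ does not depend on the labels. For $p\le2$ we have $\|\kappa(u)\|^2\le\mathbb E\,\|x\|^2\langle x,u\rangle^2$, and therefore $\rho\le\lambda R/\sqrt\mu$.

## IV. Threshold Analysis of STDA

**Theorem 1.** *Let $1\le p<\infty$ and $\rho<1$.*

*(a) The map $\Phi$ is a $\rho$-contraction in $\|\cdot\|_\Sigma$. Hence there is a unique self-consistent model $w^*$, and iterating $\Phi$ converges to it geometrically.*

*(b) If $p\le2$, then*

$$\frac1T\sum_{t\le T}\mathbb E\|w_t-w^*\|_\Sigma^2=\begin{cases}O(T^{-1/2})&\rho^2<1/2,\\ O(T^{-1/2}\log T)&\rho^2=1/2,\\ O(T^{-(1-\rho^2)})&\rho^2>1/2.\end{cases}\tag{9}$$

*The constants depend on the dataset and the parameters.*

*(c) For $p=2$ and every $\rho\in(0,1)$, there is an instance on which the left side of (9) is $\Omega(T^{-(1-\rho^2)})$.*

Thus the worst-case exponent at $p=2$ tends to zero as $\rho$ rises to $1$. To describe the other side, call a dataset together with $\lambda$ **$\delta$-critical** if:

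- $\rho\le1+\delta$, and also $\lambda R/\sqrt\mu\le1+\delta$ when $p=2$;
- $\Sigma=\mu I$;
- every label is $1$, every feature value is in $\{0,\pm\frac12,1\}$, and every example has at most two nonzero features.

Replacing $(x,y)$ by $(-x,-y)$ changes no gradient, so these can be read as binary classification datasets.

**Theorem 2.** *Fix a rational $p>1$ and $\delta>0$. There is a constant $\epsilon>0$ for which the following problem is PPAD-complete: given a rational dataset and $\lambda$, find $w$ with $\|w-\Phi(w)\|_\infty\le\epsilon$.*

*Hardness holds on $\delta$-critical instances in which each feature occurs in a bounded number of examples. On these instances it is also PPAD-hard to output only the support of a self-consistent model.*

The next result needs no complexity assumption.

**Theorem 3.** *For every $1<p<\infty$ and $\delta>0$, there is a $\delta$-critical instance with three features and exactly one self-consistent model, with the following property. For every $\gamma>0$, almost surely, $w_t$ does not converge and its support changes infinitely often.*

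The regret on this instance is still $O(\sqrt T)$, as the proof of Lemma 2 shows. We prove Theorem 2 in the next section, and Theorems 1 and 3 in the Appendix.

## V. Hard Datasets

Orthogonal features do not interact through the loss, but they can interact through the penalty. Consider the two inputs $\pm\frac12e_i-\frac12e_j$ with label $1$. Their contributions to $\Sigma_{ij}$ cancel. Raising $w^{(j)}$ increases both residuals, and so raises the penalty on feature $i$. Raising $w^{(i)}$ moves the residuals in opposite directions, which leaves the penalty on $j$ unchanged to first order. Hence $j$ inhibits $i$, while $i$ does not inhibit $j$.

### A. Construction

Call a $d\times d$ matrix $A$ *admissible* if it has nonnegative integer entries, zero diagonal, and row and column sums at most $10$. Put $q=2^{1-p}\in(0,1)$. For integers $l,m$ chosen below, let

$$k_-=30l,\qquad k_+=\Big\lfloor\frac{3(1+q)k_--2ql}{1-q}\Big\rfloor\ge90l .$$

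**Table II. Dataset specification (all labels are 1)**

| Input | Number of copies |
|---|---|
| $e_i$ | $m$ |
| $\frac12e_i-\frac12e_j$ and $-\frac12e_i-\frac12e_j$ | $lA_{ij}$ of each |
| $\frac12e_i$ | enough that feature $i$ equals $\frac12$ in exactly $k_+$ examples |
| $-\frac12e_i$ | enough that feature $i$ equals $-\frac12$ in exactly $k_-$ examples |

The second row gives each feature at most $10l$ values $\frac12$ and at most $30l$ values $-\frac12$, so the padding is possible. Summing over the examples, every feature has

$$\begin{aligned}M_1&=\textstyle\sum x^{(i)}=m+\frac{k_+-k_-}2,&M_2&=\textstyle\sum (x^{(i)})^2=m+\frac{k_++k_-}4,\\ S&=\textstyle\sum|x^{(i)}|^p=m+\frac{q(k_++k_-)}2,&S'&=\textstyle\sum|x^{(i)}|^px^{(i)}=m+\frac{q(k_+-k_-)}4 .\end{aligned}$$

The columns are orthogonal. Hence $\nabla L(w)=\mu(w-b\mathbf 1)$, where $\mu=M_2/n$ and $b=M_1/M_2\in(0,2]$.

Put $\alpha=bql/(2S)$. For a small $h>0$, define $\lambda$ by

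$$\lambda(S/n)^{1/p}=\mu(b-\alpha h).\tag{10}$$

The Lasso (5) is now a soft threshold, so

$$\Phi(w)=[w-Q(w)]_+,\qquad Q(w)=w-b\mathbf 1+\frac\lambda\mu\sigma(w).\tag{11}$$

**Lemma 1.** *Fix $p>1$, $\delta>0$ and $0<\eta\le1/30$. There are $l$, $m$ and $h_0>0$ such that the following hold for every admissible $A$, of any dimension, and every $0<h\le h_0$.*

*(a) The instance is $\delta$-critical.*

*(b) $Q(0)=-\alpha h\mathbf 1$, and $Q$ is smooth near $[0,2h]^d$. On that box, $\|DQ-\alpha(I+A)\|_\infty\le\eta\alpha$.*

*(c) For every $w\ge0$, $\ Q_i(w)\ge\alpha\big((1-\eta)w^{(i)}-h\big)$.*

*Proof.* By (10), $Q_i(w)=w^{(i)}-b+(b-\alpha h)\phi_i(w)$, where

$$\phi_i(w)=\Big(S^{-1}\sum|x^{(i)}|^p\,|1-\langle x,w\rangle|^p\Big)^{1/p}.$$

The function $\phi_i$ is convex, with $\phi_i(0)=1$ and $\partial_j\phi_i(0)=-S^{-1}\sum|x^{(i)}|^px^{(j)}$. Therefore

$$\partial_i\phi_i(0)=-\frac{S'}S,\qquad \partial_j\phi_i(0)=\frac{qlA_{ij}}{2S}\quad(j\ne i).$$

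At $h=0$, the off-diagonal entries of $DQ(0)$ are exactly $\alpha A_{ij}$. Each diagonal entry, divided by $\alpha$, equals

$$\frac{2(M_2S-M_1S')}{qlM_1}\ \xrightarrow[m\to\infty]{}\ \frac{3(1+q)k_--(1-q)k_+}{2ql}\in\Big[1,\ 1+\frac1{2ql}\Big].$$

Choose $l$ with $1/(2ql)<\eta/2$. For all large $m$, the ratio is within $\eta/2$ of $1$.

For (a), put $C_{ij}=(\sum|x^{(i)}x^{(j)}|^p)^{1/p}$. This matrix is symmetric, and its row sums are at most $S^{1/p}+k_++k_-$. Minkowski's inequality gives $\kappa(u)\le n^{-1/p}C|u|$. With (10), this yields

$$\rho\le b\big(1+(k_++k_-)S^{-1/p}\big).$$

For $p=2$ we have $S=M_2$ and $R=1$, so $\lambda R/\sqrt\mu\le b$. Both bounds tend to $1$ as $m\to\infty$. Fix a sufficiently large $m$.

Each $\phi_i$ depends on at most $21$ coordinates. Up to renaming them, it is one of finitely many functions, all smooth near $0$. By continuity, (b) holds for some $h_0<\min\{1/2,\,b/\alpha\}$ that does not depend on $A$ or $d$.

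Finally, $Q_i$ is convex, $\partial_iQ_i(0)\ge(1-\eta)\alpha$, and $\partial_jQ_i(0)\ge0$ for $j\neq i$. Its tangent plane at $0$ gives (c). □

Part (b) embeds the network $A$ near the origin. Part (c) excludes solutions far from the origin.

### B. Proof of Theorem 2

A Pure-Circuit instance is a possibly cyclic circuit in which each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to these rules.

- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even when each node is the input of exactly one gate [13, Corollary 2.3].

*The instance.* Create one feature per node. For a NOT or NOR gate with output $o$, set $A_{oj}=2$ for each input $j$. For a PURIFY gate with input $j$ and outputs $o,o'$, add two features $c,c'$ and set

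$$A_{cj}=2,\qquad A_{c'j}=8,\qquad A_{oc}=A_{o'c'}=2 .$$

All other entries are zero, so $A$ is admissible. Apply Lemma 1 with $\eta=1/30$. The dataset has $O(d)$ examples, and each feature occurs in $m+k_++k_-$ of them. The range $h\in[h_0/2,h_0]$ corresponds to an interval of $\lambda$ of constant relative length, so we can choose a rational $\lambda$ in it in polynomial time. Fix a positive rational $\epsilon\le\eta\alpha h_0/8$.

*From a model to a network equilibrium.* Suppose $\|w-\Phi(w)\|_\infty\le\epsilon$. By (11), $|\min\{w^{(i)},Q_i(w)\}|\le\epsilon$ for all $i$. Obtain $u\ge0$ from $w$ by zeroing every coordinate that is at most $\epsilon$. Then $\|u-w\|_\infty\le\epsilon$.

Every input has $\|x\|_1\le1$, so $\phi_i$ is $1$-Lipschitz and $Q_i$ is $3$-Lipschitz in $\|\cdot\|_\infty$. Since $4\epsilon\le\eta\alpha h$, we obtain

$$Q_i(u)\ge-\eta\alpha h\ \text{ for all }i,\qquad Q_i(u)\le\eta\alpha h\ \text{ if }u^{(i)}>0 .$$

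If $w$ is exactly self-consistent, these inequalities hold for $u=w$ itself.

Lemma 1(c) now gives $u\in[0,2h]^d$. Lemma 1(b) then shows that $Q(u)$ is within $2\eta\alpha h$ of $\alpha(u+Au-h\mathbf 1)$ in each coordinate. Writing $z_i=u^{(i)}/h$, we conclude that

$$z_i+(Az)_i\ge0.9\ \text{ for all }i,\qquad z_i+(Az)_i\le1.1\ \text{ if }z_i>0 .\tag{12}$$

*Decoding.* Give node $i$ the value $0$ if $z_i=0$, the value $1$ if $(Az)_i=0$, and $\bot$ otherwise. By (12), the first two cases are exclusive, and value $1$ implies $z_i\ge0.9$. The assignment depends only on the support of $z$.

Consider a NOT or NOR gate. If all inputs are $0$, then $(Az)_o=0$. If some input is $1$, then $(Az)_o\ge1.8$, so $z_o=0$.

Consider a PURIFY gate. Input $0$ gives $z_c,z_{c'}\ge0.9$, so both outputs are $0$. Input $1$ gives $z_c=z_{c'}=0$, so both outputs are $1$. For an arbitrary input there are two cases.

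- If $z_j\ge1/6$, then $8z_j>1.1$. So $z_{c'}=0$, and $o'$ has value $1$.
- If $z_j<1/6$, then $2z_c\ge2(0.9-\frac13)>1.1$. So $o$ has value $0$.

All gates are satisfied, which proves both hardness claims.

*Membership.* Finding a point that is moved by at most a given tolerance is in PPAD for Brouwer maps that are exactly computable in polynomial time and have Lipschitz constant at most $2^{\mathrm{poly}}$ [17, Proposition 2.2]. In $\sigma$, replace the two power functions by piecewise-linear interpolants of rounded values on exponentially fine grids. The map $\operatorname{Las}$ is Lipschitz (Appendix A), and it is exactly computable by convex quadratic programming. We obtain a self-map of $W$ of the required kind that is within $\epsilon/2$ of $\Phi$. □

Every feature in Table II takes the same multiset of values. Feature-count weights would therefore give all features the same coefficient, in closed form. The hardness comes entirely from using subgradients in the penalty.

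## VI. Conclusion

With normalized weights and the squared loss, self-weighted truncation aims at a Lasso solution that reproduces its own penalty. Below $\rho=1$, this model is unique and can be found by iteration. Arbitrarily close above $1$, finding it is PPAD-complete, and online feature selection can fail to settle.

The negative results are worst-case statements, and the constant $\epsilon$ is small. They do not say that every dataset with $\rho>1$ is difficult. Online convergence for $2<p<\infty$ with $\rho<1$ remains open, as do hardness at $p=1$ and the corresponding results for the hinge loss.

## Appendix A: Convergence below the Threshold

Let $\xi_t=g_t-\nabla L(w_t)$. These are martingale differences. Since $W$ is bounded and the dataset is finite, $g_t$, $r_t$ and $\xi_t$ are uniformly bounded.

**Lemma 2.** *There is a constant $C$ such that, on every sample path, for all $T$ and all $r\ge0$ with $u=\operatorname{Las}(r)$,*

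$$\sum_{t\le T}\|w_t-u\|_\Sigma^2\le\frac{\lambda^2}\mu\sum_{t\le T}\|r_t-r\|^2-2\sum_{t\le T}\langle\xi_t,w_t-u\rangle+C\sqrt T .\tag{13}$$

*Proof.* Update (1) is follow-the-regularized-leader on the convex functions $f_t(w)=\langle g_t,w\rangle+\lambda\langle r_t,|w|\rangle$. They share a Lipschitz constant $\Lambda$. The standard bound [18, Theorem 1], which does not require monotone weights, gives

$$\sum_{t\le T}\big(f_t(w_t)-f_t(u)\big)\le\big(\gamma\|u\|^2/2+\Lambda^2/\gamma\big)\sqrt T\qquad(u\in W).$$

By (6),

$$\begin{aligned}f_t(w_t)-f_t(u)&\ge\|w_t-u\|_\Sigma^2+\langle\xi_t,w_t-u\rangle-\lambda\|r_t-r\|\,\|w_t-u\|\\&\ge\tfrac12\|w_t-u\|_\Sigma^2+\langle\xi_t,w_t-u\rangle-\tfrac{\lambda^2}{2\mu}\|r_t-r\|^2 .\end{aligned}$$

Summing proves the lemma. □

*Proof of Proposition 2.* Almost surely, $\sum_{t\le T}\xi_t$ and $\sum_{t\le T}\langle\xi_t,w_t\rangle$ are $o(T)$. So (13) gives (a), even when $r$ is random. The martingale strong law also gives

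$$r_t^p=t^{-1}\sum_{\tau\le t}\sigma(w_\tau)^p+o(1).\tag{14}$$

If $w_t\to w$, then $r_t\to\sigma(w)$, and (a) forces $w=\Phi(w)$. □

*Proof of Theorem 1(a).* Add (6) for $u=\operatorname{Las}(r)$ and $u'=\operatorname{Las}(r')$, each tested at the other. This gives $\|u-u'\|_\Sigma^2\le\lambda\|r-r'\|\,\|u-u'\|$, and hence

$$\|u-u'\|_\Sigma\le\lambda\mu^{-1/2}\|r-r'\|.$$

By Minkowski's inequality, $|\sigma(w)-\sigma(w')|\le\kappa(w-w')$. Composing the two bounds gives the factor $\rho$. □

*Proof of Theorem 1(b).* Put $E_T=\sum_{t\le T}\mathbb E\|w_t-w^*\|_\Sigma^2$. Let $\hat r_t$ be (4) with every gradient evaluated at $w^*$. Each coordinate of $\hat r_t^{\,p}$ is an average of bounded i.i.d. variables, which either vanish identically or have positive mean. Thus $\mathbb E\|\hat r_t-\sigma(w^*)\|=O(t^{-1/2})$.

Minkowski's inequality gives, coordinatewise,

$$|r_t-\hat r_t|^2\le\Big(\frac1t\sum_{\tau\le t}\big|\langle x_\tau,w_\tau-w^*\rangle x_\tau\big|^p\Big)^{2/p}.$$

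Since $p\le2$, the function $s\mapsto s^{2/p}$ is convex and is Lipschitz on bounded intervals. Replacing each summand by its conditional mean $\kappa(w_\tau-w^*)^p$ therefore changes the expectation by $O(t^{-1/2})$. Jensen's inequality bounds the resulting expression by $t^{-1}\sum_\tau\kappa(w_\tau-w^*)^2$. Summing over coordinates and using boundedness for the cross term, we get

$$\mathbb E\|r_t-\sigma(w^*)\|^2\le K^2E_t/t+O(t^{-1/2}).$$

Let $U_T=\sum_{t\le T}E_t/t$. Lemma 2 with $r=\sigma(w^*)$ gives $E_T\le\rho^2U_T+O(\sqrt T)$. Since $E_T=T(U_T-U_{T-1})$,

$$(1-\rho^2/T)\,U_T\le U_{T-1}+O(T^{-1/2}).$$

Iterating yields $U_T=O\big(T^{\rho^2}\sum_{t\le T}t^{-\rho^2-1/2}\big)$, and (9) follows. □

*Proof of Theorem 1(c).* Take the single example $x=y=1$. Then $\rho=\lambda$ and $w^*=1$. With $u_t=1-w_t$, we have $tr_t^2=E_t=\sum_{\tau\le t}u_\tau^2\ge1$. Hence $Y_T=\sum_{t\le T}r_t\to\infty$, while $r_t\to0$ by (b).

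The sum $\sum_{t\le T}(u_t-\lambda r_t)$ has bounded increments. When it is nonpositive, (2) gives $u_{T+1}\ge1$, so its next increment is positive for large $T$. The sum is therefore bounded below.

Using $(u_t-\lambda r_t)^2\ge0$ and $(r_t-r_{t-1})^2\ge0$, we have

$$2\lambda u_t-\lambda^2r_t\le\frac{u_t^2}{r_t}=\frac{tr_t^2-(t-1)r_{t-1}^2}{r_t}\le2tr_t-2(t-1)r_{t-1}-r_t .$$

Summing gives $Tr_T\ge\beta(Y_T-C')$ with $\beta=(1+\lambda^2)/2$ and a constant $C'$. Since $r_T=Y_T-Y_{T-1}$ and $Y_T\to\infty$, iteration gives $Y_T-C'=\Omega(T^\beta)$. Therefore $E_T/T=r_T^2=\Omega(T^{\lambda^2-1})$. □

## Appendix B: Non-convergence above the Threshold

We prove Theorem 3. Apply Lemma 1 with $d=3$ and $A_{21}=A_{32}=A_{13}=4$, all other entries being zero. We take $\eta$, and then $h$, small enough for Lemma 4. The dataset is invariant under cyclic shifts of the coordinates.

By Section V-B, every self-consistent model lies in $[0,2h]^3$ and satisfies (12). If $z_1=0$, then (12) gives successively $z_2\ge0.9$, $z_3=0$ and $z_1\ge0.9$, a contradiction. So all coordinates are positive and $Q(w)=0$. Since $\|(I+A)u\|_\infty\ge3\|u\|_\infty$, Lemma 1(b) makes $Q$ injective on $[0,2h]^3$. The self-consistent model $w^*$ is therefore unique. By symmetry it is a positive multiple of $\mathbf 1$.

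Define

$$v_t=r_t^p,\qquad F(w)=\sigma(w)^p,\qquad a(v)=b\mathbf 1-\tfrac\lambda\mu v^{1/p},\qquad\theta_t=w_t-a(v_{t-1}),$$

with $v_0=0$. The variables $\chi_t=|g_t|^p-F(w_t)$ are bounded martingale differences, and

$$a(F(w))=w-Q(w),\qquad t(v_t-v_{t-1})=F(w_t)-v_{t-1}+\chi_t .\tag{15}$$

The examples $e_i$ and $\frac12e_i$ cannot both be fitted, so $F_i$ is bounded away from zero. By (14), $v_t$ eventually stays in a compact subset of $(0,\infty)^3$. In particular, $a(v_t)-a(v_{t-1})=O(1/t)$. All statements below hold almost surely, and constants in asymptotic bounds in $t$ may depend on the sample path.

**Lemma 3.** *On the event that the support of $w_t$ is eventually $J$, each coordinate in $J$ is eventually positive and satisfies*

$$\theta_{t+1}-\theta_t=-\frac{\mu\theta_t+\xi_t}{\gamma\sqrt t}+O(1/t),\qquad\theta_t\to0,\qquad\sum_{t\le T}\theta_t^2=O(\sqrt T).\tag{16}$$

*Proof.* Fix a coordinate in $J$ and omit its index. By (2), eventually $|G_t|>\lambda\sum_{\tau\le t}r_\tau\to\infty$. Since $G_t$ has bounded increments, its sign is eventually constant. That sign is also the sign of $w_{t+1}$. It cannot be negative, because $G_t=\mu\sum_{\tau\le t}(b-w_\tau)+o(t)$.

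Let $\hat w_t>0$ be the value in (2) before clipping at $B$. For large $t$,

$$\gamma\sqrt t\,\hat w_{t+1}-\gamma\sqrt{t-1}\,\hat w_t=-\mu\big(w_t-a(v_t)\big)-\xi_t .\tag{17}$$

Define $\nu_1=0$ and $\nu_{t+1}=\nu_t-(\mu\nu_t+\xi_t)/(\gamma\sqrt t)$. Then $\nu_t$ is a combination of the $\xi_\tau$ with deterministic coefficients whose squares sum to $O(t^{-1/2})$. Azuma's inequality and the Borel–Cantelli lemma give $\nu_t\to0$.

By (17) and $a\le b$, the increment of $\hat w_t-\nu_t$ is at most $-\mu(w_t-\nu_t-b)/(\gamma\sqrt t)$. This bound is always $O(t^{-1/2})$. For large $t$, it is below a fixed negative multiple of $t^{-1/2}$ whenever $\hat w_t-\nu_t\ge(b+B)/2$. Here $b<B$ because $b\mathbf 1=\operatorname{Las}(0)$. Hence $\limsup\hat w_t\le(b+B)/2$, and clipping eventually stops.

Equation (17) now gives the recursion in (16). Subtracting the recursion for $\nu_t$ shows that $\theta_t-\nu_t\to0$, so $\theta_t\to0$.

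Finally, the recursion implies

$$\mu\theta_t^2+\theta_t\xi_t=\tfrac\gamma2\sqrt t\,(\theta_t^2-\theta_{t+1}^2)+O(t^{-1/2}).$$

Summation by parts shows that the right side sums to $O(\sqrt T)$. Since $\theta_t$ is predictable, the martingale strong law gives $\sum_{t\le T}\theta_t\xi_t=o(\sum_{t\le T}\theta_t^2)+O(1)$. The last claim follows. □

**Lemma 4.** *If the support of $w_t$ is eventually constant, then $w_t\to w^*$.*

*Proof.* By Proposition 2, it suffices to prove that $w_t$ converges. This is trivial if the final support $J$ is empty.

Otherwise, for $v\in(0,\infty)^J$, let $\bar a(v)$ equal $a(v)$ on $J$ and $0$ elsewhere. Put $H_J(v)=F_J(\bar a(v))-v$. By (15) and Lemma 3, the coordinates in $J$ satisfy

$$v_t-v_{t-1}=t^{-1}\big(H_J(v_{t-1})+\chi_t+o(1)\big).$$

The field $H_J$ is $C^1$, the sequence stays in a compact subset of its domain, and $\sum_t\chi_t/t$ converges. Under these conditions, the limit set $\Gamma$ of the sequence is a compact union of complete orbits of $\dot v=H_J(v)$ [19, Proposition 4.1 and Theorem 5.7].

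On $\Gamma$ we have $w=\bar a(v)\ge0$. At a point of $\Gamma$ that maximizes $w^{(i)}$, where $i\in J$, the $i$-th component of $H_J$ vanishes. By (15) this means $Q_i(w)=0$, and Lemma 1(c) gives $w^{(i)}\le2h$. So $\Gamma$ lies in the box $\{v:\bar a(v)\in[0,2h]^3\}$.

Differentiating (15) gives $DF(w)=Da(F(w))^{-1}(I-DQ(w))$. On the box, the diagonal entries of $Da(v)$ and $Da(F(w))$ all agree up to a factor $1+O(h)$. For $h$ small relative to $\eta\alpha$, Lemma 1(b) therefore gives

$$\|DH_J+\alpha(I+A)_{JJ}\|_\infty\le2\eta\alpha .$$

If $J$ is a proper subset, the only eigenvalue of $(I+A)_{JJ}$ is $1$. Otherwise the eigenvalues are $5$ and $-1\pm2\sqrt3\,\mathrm i$. None is purely imaginary.

The difference $\psi$ of two complete orbits in the box is a bounded solution on $\mathbb R$ of

$$\dot\psi=-\alpha(I+A)_{JJ}\,\psi+f,\qquad\|f\|_\infty\le2\eta\alpha\|\psi\|_\infty .$$

Apply variation of constants, from $-\infty$ on the stable subspace and from $+\infty$ on the unstable one. This gives $\sup\|\psi\|_\infty\le C_0\eta\sup\|\psi\|_\infty$ with an absolute constant $C_0$. Taking $\eta<1/C_0$ forces $\psi=0$. Thus $\Gamma$ is a single point, and $w_t$ converges by Lemma 3. □

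**Lemma 5.** *The event $\mathcal E=\{w_t\to w^*\}$ has probability zero.*

*Proof.* On $\mathcal E$, Lemma 3 applies to all three coordinates, and $v_t\to v^*=F(w^*)$. Let $H(v)=F(a(v))-v$, and let $P$ be the orthogonal projection onto $\mathbf 1^\perp$.

*Step 1: the diagonal repels.* The matrix $Da(v^*)$ is scalar, so (15) gives $DH(v^*)=-DQ(w^*)$. This matrix is circulant. On $\mathbf 1^\perp$ it acts as a scaled rotation, with eigenvalues within $\eta\alpha$ of $\alpha(1\pm2\sqrt3\,\mathrm i)$. By symmetry, $PH$ vanishes on positive multiples of $\mathbf 1$. Hence $PH(v)=DH(v^*)Pv+o(\|Pv\|)$ as $v\to v^*$. Near $v^*$, it follows that

$$\langle Pv,H(v)\rangle\ge0,\qquad\|PH(v)\|=O(\|Pv\|).\tag{18}$$

*Step 2: eliminating $\theta_t$.* Put $N_t=DF(a(v_{t-1}))$, and define

$$\tilde v_t=v_t+\frac{\gamma}{\mu\sqrt t}N_t\theta_{t+1},\qquad\zeta_t=\chi_t-\mu^{-1}N_t\xi_t .$$

The process $\tilde v_t$ is adapted, and the $\zeta_t$ are uniformly bounded martingale differences. On $\mathcal E$, Taylor's theorem and (16) give

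$$F(w_t)=F(a(v_{t-1}))+N_t\theta_t+O(\|\theta_t\|^2),$$

$$\mu\theta_t=-\xi_t-\gamma\sqrt t\,(\theta_{t+1}-\theta_t)+O(t^{-1/2}).$$

Substitute these into (15). Since $N_t-N_{t-1}=O(1/t)$ and $\tilde v_t-v_t=O(t^{-1/2})$, we obtain

$$\tilde v_t-\tilde v_{t-1}=\frac{H(\tilde v_{t-1})+\zeta_t+\Delta_t}{t},\qquad\Delta_t=O(t^{-1/2}+\|\theta_t\|^2).\tag{19}$$

By (16), $\sum_{t\le T}\|\Delta_t\|=O(\sqrt T)$, and hence $\sum_{t>T}\|\Delta_t\|/t=O(T^{-1/2})$.

*Step 3: noise moves the process off the diagonal.* Let $s=1-w^{*(1)}>0$. In the limit on $\mathcal E$, the values of $\zeta_t$ on the examples $e_1$ and $e_2$ differ by

$$\big(s^pI+s\mu^{-1}DF(w^*)\big)(e_1-e_2).$$

The matrix $DF(w^*)$ is a nonzero multiple of $I-DQ(w^*)$, so it preserves $\mathbf 1^\perp$ and has no real eigenvalue there. The displayed vector is therefore a nonzero element of $\mathbf 1^\perp$. The conditional variance of $\zeta_t$ in its direction has a positive limit.

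A martingale with bounded increments obeys the law of the iterated logarithm on the event that its cumulative conditional variance diverges [20]. Hence $\sum_{t\le T}P\zeta_t$ is not $O(\sqrt T)$ on $\mathcal E$.

Put $\omega_t=P\tilde v_t$, and suppose $\omega_t=O(t^{-1/2})$. Multiply (19) by $t$, project and sum by parts. By (18), this would give $\sum_{t\le T}P\zeta_t=O(\sqrt T)$. Therefore

$$\limsup_{t\to\infty}\sqrt t\,\|\omega_t\|=\infty\quad\text{on }\mathcal E .\tag{20}$$

*Step 4: it is unlikely to return.* For an integer $M$, let $\mathcal E_M\subset\mathcal E$ be the event that, for all $T\ge M$, (18) holds at $\tilde v_T$ and $\sum_{t>T}\|\Delta_t\|/t\le M/\sqrt T$. These events exhaust $\mathcal E$ up to a null set.

Fix $M'>M$, and let $\tau$ be the first $t\ge M$ with $\sqrt t\,\|\omega_t\|\ge M'$. This is a stopping time, and by (20) it is finite on $\mathcal E_M$. Let $u_t=\omega_{t-1}/\|\omega_{t-1}\|$, with $u_t=0$ if $\omega_{t-1}=0$. On $\mathcal E_M$, for $t>\tau$, convexity of the norm together with (18) and (19) gives

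$$\|\omega_t\|-\|\omega_{t-1}\|\ge\langle u_t,\omega_t-\omega_{t-1}\rangle\ge\frac{\langle u_t,\zeta_t\rangle-\|\Delta_t\|}{t}.$$

Since $\omega_t\to0$ on $\mathcal E_M$, summing over $t>\tau$ yields

$$Z:=\sqrt\tau\sum_{t>\tau}\frac{\langle u_t,\zeta_t\rangle}{t}\le-(M'-M).$$

The summands are martingale differences, and $\tau\sum_{t>\tau}t^{-2}\le1$. So $\mathbb E[Z^2;\tau<\infty]\le C_1$, where $C_1$ is a deterministic bound on $\|\zeta_t\|^2$. Chebyshev's inequality gives $\Pr(\mathcal E_M)\le C_1/(M'-M)^2$. Letting $M'\to\infty$ proves the lemma. □

*Proof of Theorem 3.* If $w_t$ converges, its limit is $w^*$ by Proposition 2. If its support is eventually constant, it converges to $w^*$ by Lemma 4. By Lemma 5, both events have probability zero. □
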